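# Counting the perspective subproblems needed to optimize exactly over a disjunctive hull

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceria and Soares minimize a convex function over the convex hull of $p$ convex sets in $\mathbb R^n$ through an infinite sequence of programs in which the weights of the sets are kept positive. We show that, for compact sets and a smooth objective with a known smoothness constant, an exact solution is obtained from at most $p(p+1)/2$ such programs, each solved exactly on a subfamily of the sets, and at most $p$ optimality tests. No nondegeneracy is assumed. For the Euclidean deepest cut with $n,p\ge2$, the worst-case number of programs is exactly $1+p+(p-1)+\dots+(p-r+2)$, where $r=\min\{p,n\}$. The lower bound holds for every deterministic procedure that accesses the sets through such programs and through linear optimization over the individual sets. It allows any convex barrier on the weights, and it holds for smooth sets that are nearly balls.

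## 1. Introduction

The perspective function describes the convex hull of a union of convex sets by convex constraints, but in general these constraints are not differentiable where the weight of a set vanishes. A method for smooth programming must stay away from such points, although the solution is often one of them. We determine how many subproblems this restriction costs.

Let $K^i=\{x\in\mathbb R^n:G^i(x)\le0\}$, for $i\in I\equiv\{1,\dots,p\}$ with $p\ge 2$, be nonempty compact sets defined by convex mappings $G^i$. We consider the convex program

$$f^*\equiv\min_{x\in P}f(x),\qquad P\equiv\operatorname{conv}\Big(\bigcup_{i\in I}K^i\Big).\tag{1}$$

For a nonempty $S\subseteq I$ and $0<\mu\le1/|S|$, the *restricted program* $R(S,\mu)$ is

$$\begin{array}{ll}\min& f(x)\\ \text{s.t.}& x=\sum_{i\in S}x^i,\qquad \sum_{i\in S}\lambda_i=1,\\ &\lambda_iG^i(x^i/\lambda_i)\le0,\quad\lambda_i\ge\mu,\qquad i\in S.\end{array}$$

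Its constraints are as smooth as the $G^i$. Ceria and Soares [3, Theorem 2] prove that accumulation points of solutions of $R(I,\mu)$, as $\mu\to0$, solve (1). They prove the same when the bounds $\lambda_i\ge\mu$ are replaced by the barrier $-\mu\sum_i\ln\lambda_i$. One of their applications is the deepest cut separating a point from $P$, and they list as a drawback that their procedure reaches this cut only in the limit.

We show that the limit can be avoided once proper subsets $S$ are allowed, and that only a few of the $2^p-1$ subsets have to be visited. Put

$$T_k\equiv p+(p-1)+\dots+(p-k+1),\qquad T_0\equiv0.$$

Under the smoothness assumption (2) below, our procedure solves (1) exactly with at most $T_k$ restricted programs whenever some optimal solution combines points of $k$ sets. It does not need to know $k$, and the count does not depend on how small the optimal weights or multipliers are.

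For the Euclidean deepest cut with $n\ge2$, we prove that $T_{r-1}+1$ programs suffice, where $r=\min\{p,n\}$. We then prove that no deterministic procedure in the oracle model of Sect. 4 can save even one of them. In a second model the objective is unknown and each subproblem reveals it on its entire feasible region. There the deterministic count is exactly $p(p+1)/2$ when $p\le n+1$.

The formulation in [3] extends that of Balas [1] and was also used by Stubbs and Mehrotra [16]. Later work deals with its nondifferentiability in three ways. Furman, Sawaya and Grossmann [7] perturb the perspective, which in general enlarges the relaxation. Bonami [2] and Kılınç, Linderoth and Luedtke [10] generate cuts from outer approximations. Lodi, Tanneau and Vielma [11] and Gusev and Bernal Neira [9] use conic descriptions, when available, and leave the singular points to a conic solver. We know of no earlier polynomial bound, independent of the data, on the number of restricted programs needed for an exact solution.

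The usual finite methods do not suggest such a bound. Wolfe's method [18] can take exponentially many steps [5]. In Gärtner's abstract model of optimization over subsets of $p$ elements, deterministic methods need $2^p-1$ oracle calls, and his randomized method uses $e^{O(\sqrt p)}$ [8]. Exact methods for linear programs that fix variables by proximity, from Tardos [17] to Dadush, Végh and Zambelli [4], depend on a condition measure of the constraints.

The closest result in spirit is that of Lourenço, Muramatsu and Tsuchiya [12], who solve arbitrary semidefinite programs with a bounded number of calls to an exact solver for regular ones. We borrow the gap estimate of Frank and Wolfe [6] and the resisting oracles of Nemirovski and Yudin [13]. Our adversaries work in stages, as does that of Schurr and Szabó [15] for unique sink orientations.

Section 2 derives two consequences of the optimality conditions. Section 3 presents the procedure, Sect. 4 proves the lower bounds, and Sect. 5 discusses applications and limitations. Two auxiliary facts are proved in the appendix.

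We write $\alpha x$ for the scalar product, $\|\cdot\|$ for the Euclidean norm and $e_1,\dots,e_n$ for the unit vectors. The support functions are $h^i(\alpha)\equiv\max_{z\in K^i}\alpha z$ and $h\equiv\max_{i\in I}h^i$. *Pricing at $\alpha$* means evaluating $h^1(\alpha),\dots,h^p(\alpha)$. This is the optimality test of [3], and it involves no perspective function. We put $P(S)\equiv\operatorname{conv}(\bigcup_{i\in S}K^i)$.

Unless stated otherwise, $f$ is convex and differentiable, and we know a constant $M>0$ such that, for all $x,y\in P$ and $t\in[0,1]$,

$$|\nabla f(x)(y-x)|\le M,\qquad f(x+t(y-x))\le f(x)+t\nabla f(x)(y-x)+\tfrac12Mt^2.\tag{2}$$

Bounds on the diameter of $P$, on $\nabla f$ and on the Lipschitz constant of $\nabla f$ provide such an $M$.

## 2. Optimality conditions

Since $\lambda_iK^i=\mu K^i+(\lambda_i-\mu)K^i$ for $\lambda_i\ge\mu$, the points $x$ that are feasible for $R(S,\mu)$ form the set

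$$P(S,\mu)\equiv\mu\sum_{i\in S}K^i+(1-|S|\mu)P(S).\tag{3}$$

For $x\in P$, pricing at $\alpha=-\nabla f(x)$ gives the gap $g(x)\equiv h(\alpha)-\alpha x$. It lies in $[0,M]$ and vanishes exactly when $x$ solves (1). The gap is commonly used to bound the error from above. We need it to bound the error from below.

**Proposition 1.** *Let $x,y\in P$ and $t\in[0,1]$.*

1. *$f(x)\ge f^*+g(x)^2/(2M)$.*
2. *$|f(x+t(y-x))-f(x)|\le tM$.*
3. *The optimal value of $R(I,\mu)$ is at most $f^*+p\mu M$.*

*Proof.* For part 1, apply the second inequality in (2) with $y$ maximizing $-\nabla f(x)y$ over $P$ and $t=g(x)/M$. For part 2, convexity gives

$$t\nabla f(x)(y-x)\le f(x+t(y-x))-f(x)\le t\big(f(y)-f(x)\big)\le t\nabla f(y)(y-x),$$

and the first inequality in (2) bounds both ends. For part 3, let $x^*$ solve (1) and take $\bar z\in\frac1p\sum_iK^i\subseteq P$. By (3), $x^*+p\mu(\bar z-x^*)\in P(I,\mu)$, and part 2 applies. ∎

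Next we show that one restricted program identifies a *single* index whose weight is small in *every* better point of $P(S)$.

**Proposition 2.** *Let $(x,(\lambda_i,x^i)_{i\in S})$ solve $R(S,\mu)$, let $\alpha=-\nabla f(x)$, and let $m\in S$ minimize $\alpha x^i/\lambda_i$. If $y=\sum_{i\in S}\nu_iz^i$ is a convex combination of points $z^i\in K^i$ and $f(y)<f(x)$, then $\nu_m<p\mu$.*

*Proof.* The point $x$ maximizes $\alpha$ over $P(S,\mu)$. Since every $\lambda_i$ is positive, it follows that $\alpha x^i/\lambda_i=h^i(\alpha)$ for $i\in S$. Put $\beta=\max_{i\in S}h^i(\alpha)$ and $\gamma_i=\beta-h^i(\alpha)$, so that $0\le\gamma_i\le\gamma_m$. By (3),

$$\alpha x=\beta-\mu\sum_{i\in S}\gamma_i\ge\beta-p\mu\gamma_m .$$

On the other hand,

$$\alpha y\le\sum_{i\in S}\nu_ih^i(\alpha)\le\beta-\nu_m\gamma_m.$$

If $\nu_m\ge p\mu$, then $\alpha y\le\alpha x$, and convexity gives $f(y)\ge f(x)-\alpha(y-x)\ge f(x)$. ∎

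## 3. A finite primal procedure

Proposition 2 suggests discarding the set $K^m$. This may be a mistake, because a small weight need not be zero. We therefore discard sets one at a time, and then start again from the full family with a new value of $\mu$.

**Procedure.** Put $\mu_1=1/(2p)$. For $s=1,2,\dots$, perform the following *sweep*.

1. Put $S_p=I$. For $j=p,p-1,\dots,s$, solve $R(S_j,\mu_s)$, choose $m_j$ as in Proposition 2, and put $S_{j-1}=S_j\setminus\{m_j\}$.
2. Let $\hat x^s$ be the best of these $p-s+1$ solutions, and compute $g(\hat x^s)$.
3. If $g(\hat x^s)=0$, stop. Otherwise put $\mu_{s+1}=g(\hat x^s)^2/(4pM^2)$.

Note that $p\mu_s\le1/4$ for $s\ge2$. We measure progress by the values

$$v_s\equiv\min\{f(x):x\in P(H),\ H\subseteq I,\ |H|=s\},\qquad s=1,\dots,p.$$

Let $\kappa$ be the least $s$ with $v_s=f^*$. By Carathéodory's theorem, $\kappa\le\min\{p,n+1\}$. The next theorem shows that sweep $s$ does at least as well as all $\binom ps$ subfamilies of size $s$.

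**Theorem 1.** *Assume (2). Every sweep $s$ that is performed satisfies $f(\hat x^s)\le v_s$. Consequently, the procedure stops at an optimal solution of (1) after at most $T_\kappa\le p(p+1)/2$ restricted programs and at most $\kappa$ pricings.*

*Proof.* We use induction on $s$. If sweep $s\ge2$ is reached, then the induction hypothesis and Proposition 1 give

$$v_{s-1}\ge f(\hat x^{s-1})\ge f^*+2p\mu_sM.\tag{4}$$

In particular, $s\le\kappa\le p$.

Suppose that every program of sweep $s$ has optimal value greater than $v_s$. Choose $H$ with $|H|=s$ and a convex combination $y=\sum_{i\in H}\nu_iz^i$, with $z^i\in K^i$, such that $f(y)=v_s$. The set $H$ is contained in $S_p$, but not in $S_{s-1}$, which has only $s-1$ elements. Hence there is a $j\ge s$ with $H\subseteq S_j$ and $m\equiv m_j\in H$. Proposition 2, applied to $R(S_j,\mu_s)$, gives $\nu_m<p\mu_s<1$.

If $s=1$, this contradicts $\nu_m=1$. If $s\ge2$, write $y=y'+\nu_m(z^m-y')$ with $y'\in P(H\setminus\{m\})$. The first program of the sweep has value greater than $v_s$, so $v_s<f^*+p\mu_sM$ by part 3 of Proposition 1. Part 2 now gives

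$$v_{s-1}\le f(y')\le v_s+\nu_mM<f^*+2p\mu_sM,$$

which contradicts (4). Thus $f(\hat x^s)\le v_s$.

If sweep $\kappa$ is reached, then $\hat x^\kappa$ is optimal and the procedure stops. The first $\kappa$ sweeps contain $T_\kappa$ programs. ∎

When $\kappa$ is as large as the dimension permits, most of the last sweep is unnecessary. We show this for general $f$ and for the *deepest cut problem*, in which

$$f(x)=\tfrac12\|x-\bar x\|^2,\qquad\bar x\notin P.$$

Here the solution $x^*$ is the projection of $\bar x$ onto $P$, and the cut is $\alpha^*x\le h(\alpha^*)$ with $\alpha^*\equiv\bar x-x^*$.

By Carathéodory's theorem in a supporting hyperplane, every boundary point of $P$ is a convex combination of at most $n$ points of $\bigcup_iK^i$. Hence $\kappa\le\min\{p,n\}$ in the deepest cut problem. For $1\le k\le\min\{p,n\}$, define

$$N_k\equiv\begin{cases}T_k&\text{if }k<n,\\ T_{n-1}+1&\text{if }k=n.\end{cases}$$

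Since $T_p=T_{p-1}+1$, we have $N_r=T_{r-1}+1$ for $r=\min\{p,n\}$.

**Theorem 2.** *Assume (2).*

1. *If sweep $n+1$ is reached, then its first program solves (1). Thus $T_d+1$ restricted programs always suffice, where $d=\min\{p-1,n\}$.*
2. *In the deepest cut problem with $n\ge2$, if sweep $n$ is reached, then the solution $x$ of its first program makes $\bar x-x$ a positive multiple of $\alpha^*$. Thus the cut and $x^*$ are found with at most $N_\kappa\le N_r$ restricted programs and at most $\kappa$ pricings.*

*Proof.* In both parts, let $\mu$ be the parameter of the sweep in question and put $\theta=p\mu\le1/4$.

For part 1, let $x^*$ be optimal and take $\bar z\in\frac1p\sum_iK^i$. By (3), it suffices to prove that $x^*\in\theta\bar z+(1-\theta)P$. This is clear if $x^*=\bar z$. Otherwise, let $b$ be the last point of $P$ on the ray from $\bar z$ through $x^*$, so that $x^*=b+t(\bar z-b)$ with $t\in[0,1)$. As $b$ is a boundary point of $P$, Proposition 1 and (4) give

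$$f^*+tM\ge f(b)\ge v_n\ge f^*+2\theta M.$$

Hence $t\ge\theta$, which proves the required inclusion.

For part 2, let $E=\{y:\alpha^*y=\alpha^*x^*\}$ and $F=P\cap E$. A point $b$ on the boundary of $F$ relative to $E$ is a convex combination of at most $n-1$ points of $\bigcup_iK^i$. By Pythagoras' theorem and (4),

$$\|b-x^*\|^2=2\big(f(b)-f^*\big)\ge4\theta M.$$

Therefore $F$ contains all points of $E$ within distance $2\sqrt{\theta M}$ of $x^*$.

Let $z^i$ maximize $\alpha^*$ over $K^i$, and put $\bar z=\frac1p\sum_iz^i$. Since $\bar z\in P$, we can write $\bar z-x^*=q-c\alpha^*$ with $\alpha^*q=0$ and $c\ge0$. For this objective, (2) implies that $P$ has diameter at most $\sqrt M$, so $\|q\|\le\sqrt M$. Because $\theta/(1-\theta)\le2\sqrt\theta$, the point $y=x^*-\theta q/(1-\theta)$ belongs to $F$. By (3), the point

$$x=\theta\bar z+(1-\theta)y=x^*-\theta c\alpha^*$$

maximizes $\alpha^*$ over $P(I,\mu)$. It also satisfies $\bar x-x=(1+\theta c)\alpha^*$, so it is the projection of $\bar x$ onto $P(I,\mu)$.

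Pricing at $\alpha=\bar x-x$ now yields the cut, and $x^*$ is the projection of $\bar x$ onto the hyperplane $\{y:\alpha y=h(\alpha)\}$. ∎

## 4. Lower bounds

The procedure ignores most of what its subproblems reveal. One might hope to do better with multipliers, higher derivatives, other barriers or additional pricing. We now define a model that allows all of these for the deepest cut problem.

**Definition 1.** *A regular program is given by a nonempty $S\subseteq I$ and a closed proper convex function $\varphi$ whose domain is contained in $\{\lambda\in\mathbb R^S:\lambda>0,\ \sum_i\lambda_i=1\}$. It reads*

$$\min\Big\{f(x)+\varphi(\lambda):\ x=\sum_{i\in S}x^i,\quad x^i\in\lambda_iK^i\ \ (i\in S)\Big\}.\tag{5}$$

The restricted programs and the barrier programs of [3] are regular.

For a positively homogeneous function that is $C^\infty$ away from the origin, let $|\cdot|_t$ be the largest absolute value on the unit sphere of its partial derivatives of orders $0,\dots,t$. Fix $n\ge2$, $\bar x=3e_n$ and $0<\eta\le1/(2n)$. Let $\mathcal C_\eta$ be the class of deepest cut problems whose support functions are $C^\infty$ away from the origin and satisfy

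$$\big|\,h^i-\|\cdot\|\,\big|_2\le\eta,\qquad i\in I.$$

By Proposition 5 in the appendix, any positively homogeneous functions with these properties define an instance, and $\nabla h^i(\alpha)$ is the unique maximizer of $\alpha\ne0$ over $K^i$. The sets lie in the ball of radius $3/2$ about the origin, so (2) holds with $M=14$.

Program (5) has a solution, by compactness and lower semicontinuity. Its optimal $x$ is unique because $f$ is strictly convex. We call $\alpha=\bar x-x\neq0$ its *multiplier*. A feasible point is optimal exactly when it remains optimal after $f$ is linearized at that point. Thus the optimality conditions are

$$x^i=\lambda_i\nabla h^i(\alpha),\qquad\lambda\in\arg\min_\nu\Big\{\varphi(\nu)-\sum_{i\in S}\nu_ih^i(\alpha)\Big\},\qquad\bar x-\alpha=\sum_{i\in S}\lambda_i\nabla h^i(\alpha).\tag{6}$$

A *procedure* is a deterministic rule that learns about the instance through two kinds of query.

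- A pricing query at $\alpha\ne0$ returns the values and all derivatives of $h^1,\dots,h^p$ at $\alpha$.
- A program query $(S,\varphi)$ returns all optimal solutions of (5), together with the answer to the pricing query at its multiplier.

Only program queries are counted, and computation is free. The *direction* of a query is the corresponding unit vector $\alpha/\|\alpha\|$. By (6), an answer remains valid for any instance whose support functions have the same values and derivatives in that direction.

Our adversary keeps the normal of the deepest cut different from all directions queried so far. A *position* consists of an instance, an orthogonal matrix $Q$ and vectors $w^1,\dots,w^p\in\mathbb R^{n-1}\times\{0\}$ such that

$$\nabla h^i(u)=\bar x-2u+Qw^i\quad(i\in I),\qquad\text{where }u\equiv Qe_n.\tag{7}$$

In a position all the sets touch one hyperplane with normal $u$, and the $w^i$ locate the points of contact in that hyperplane.

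**Proposition 3.** *In any position the following hold.*

1. *If $0$ is a convex combination of at most $k$ of the $w^i$, then $\alpha^*=2u$ and $\kappa\le k$.*
2. *If a program query $(S,\varphi)$ has direction $u$, then its optimal weights satisfy $\sum_{i\in S}\lambda_iw^i=0$.*
3. *Let $A$ be a finite set of unit vectors with $u\notin A$, and fix $t$ and $\epsilon>0$. For every $(Q',w')$ sufficiently close to $(Q,w)$, the $h^i$ can be changed by at most $\epsilon$ in $|\cdot|_t$, and not at all near $A$, so that (7) holds for $(Q',w')$. Moreover, $Q'e_n\notin A$.*

*Proof.* By (7), $h^i(u)=u\nabla h^i(u)=u\bar x-2$ for every $i$. Under the hypothesis of part 1, $\bar x-2u$ is a convex combination of points from at most $k$ sets, and it maximizes $u$ over $P$. It is therefore the projection of $\bar x$.

In part 2, equations (6) and (7) give $Q\sum_{i\in S}\lambda_iw^i=2u-\alpha$. The left side is orthogonal to $u$ and the right side is parallel to $u$, so both vanish.

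For part 3, choose a $C^\infty$ function $\chi$ on the sphere that equals $1$ near $u$ and $0$ near $A$. With $u'=Q'e_n$, replace $h^i(\alpha)$ by

$$h^i(\alpha)+\chi(\alpha/\|\alpha\|)\,\alpha b^i,\qquad b^i\equiv\bar x-2u'+Q'w'^i-\nabla h^i(u').$$

If $u'$ is close enough to $u$, then $u'\notin A$ and the new gradient at $u'$ is $\nabla h^i(u')+b^i$, as required. Finally, $b^i\to0$ as $(Q',w')\to(Q,w)$. ∎

**Theorem 3.** *Let $n,p\ge2$, $0<\eta\le1/(2n)$ and $1\le k\le\min\{p,n\}$. Suppose that a deterministic procedure stops and returns a positive multiple of $\alpha^*$ on every instance of $\mathcal C_\eta$ with $\kappa\le k$. Then it makes at least $N_k$ program queries on one of these instances.*

*In particular, the optimal worst-case number of program queries on $\mathcal C_\eta$ is exactly $T_{r-1}+1$, where $r=\min\{p,n\}$.*

*Proof.* Start with $p$ copies of the unit ball, $Q$ the identity and all $w^i=0$. Let $A$ be the set of directions of the queries answered so far. We maintain $u\notin A$.

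A *move* is an application of part 3 of Proposition 3. We take the $t$-th move so small that it changes each $h^i$ by at most $2^{-t}\eta$ in $|\cdot|_{t+2}$. Moves then preserve all earlier answers and membership in $\mathcal C_\eta$. Every query is answered truthfully for the current instance.

If a pricing query has direction $u$, we first move $Q$ so as to change $u$. Before answering a program query on $S$, we arrange that

$$\sum_{i\in S}\lambda_iw^i\ne0\quad\text{whenever all }\lambda_i>0.\tag{8}$$

By part 2 of Proposition 3, both rules preserve $u\notin A$. We show that (8) can be arranged for the first $N_k-1$ program queries, while $0$ remains a convex combination of at most $k$ of the $w^i$.

The program queries are divided into stages, and stage $s$ consists of $p-s+1$ of them. At its start there is a set $H$ of $s-1$ indices such that

- (a) the coordinates $s,\dots,n$ of every $w^i$ vanish;
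- (b) the vectors $w^i$, $i\in H$, are linearly independent;
- (c) for each $l\notin H$ there are $c_{li}>0$ with $w^l+\sum_{i\in H}c_{li}w^i=0$.

For $s=1$ these hold with $H=\emptyset$. To *raise* or *lower* an index $i$ in stage $s$ is to make a move that strictly increases or decreases coordinate $s$ of $w^i$. The size of the change plays no role.

Consider one of the first $p-s$ queries of the stage. If $S\subseteq H$, then (8) follows from (b). Otherwise raise some $m\in S\setminus H$. All the $s$-th coordinates are nonnegative and that of $w^m$ is positive, so (8) holds. Among the $p-s+1$ indices outside $H$, at least one index $j$ is not raised during these queries. By (c), $0$ remains a convex combination of the $s$ vectors indexed by $H'\equiv H\cup\{j\}$.

For the last query of the stage, first raise every index outside $H'$. There are two cases.

- If $S\not\subseteq H'$, then (8) holds as before. We answer the query and then lower $j$.
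- If $S\subseteq H'$, we lower $j$ first and then answer. The vectors indexed by $H'$ are now linearly independent, so (8) holds.

In either case, there are now $\epsilon>0$ and $\epsilon_l>0$ such that

$$w^j+\sum_{i\in H}c_{ji}w^i=-\epsilon e_s,\qquad w^l+\sum_{i\in H}c_{li}w^i=\epsilon_le_s\quad(l\notin H').$$

Adding $\epsilon_l/\epsilon$ times the first equation to the second proves (c) for $H'$. Properties (a) and (b) also hold for stage $s+1$. If $s<p$, some $l\notin H'$ exists, so $0$ is a convex combination of $s+1$ of the vectors.

We complete stages $1,\dots,k-1$, which is possible because $k-1\le\min\{p,n\}-1$. They account for $T_{k-1}$ queries. If $k<n$, then coordinate $k$ is also available, and we answer the first $p-k$ queries of stage $k$ as well. In both cases we can answer $N_k-1$ program queries. Throughout, $\kappa\le k$ and $\alpha^*=2u$, by part 1 of Proposition 3.

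Suppose that the procedure never asks an $N_k$-th program query. If it stops, we move $Q$, if necessary, so that its output is not a positive multiple of $u$. It then fails on the resulting instance.

If it never stops, then $w$ is eventually constant and the support functions converge in every norm $|\cdot|_t$. The limit belongs to $\mathcal C_\eta$ and agrees with all the answers. It satisfies (7) for a limit point of the matrices $Q$, so it has $\kappa\le k$. The procedure runs forever on this instance.

Both cases contradict the hypothesis, which proves the lower bound. The last assertion follows from the case $k=r$ and Theorem 2. ∎

The same adversary shows that the number of sweeps is optimal. It also separates the two methods of [3].

**Corollary 1.** *Consider deterministic procedures that return the exact deepest cut on all of $\mathcal C_\eta$.*

1. *Suppose that program queries are submitted in finite batches, each specified before any of its answers is received, with free pricing between batches. Then $r=\min\{p,n\}$ batches are necessary and sufficient.*
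2. *For $p=2$, no such procedure uses only pricing and programs with $\varphi(\lambda)=-\mu\sum_{i\in S}\ln\lambda_i$, $\mu>0$.*

*Proof.* In part 1, sweep $s$ is contained in the batch of all programs $R(S,\mu_s)$, so $r$ batches suffice. For necessity, let each of the stages $1,\dots,r-1$ handle a whole batch. Choose any $j\notin H$ and raise every index outside $H'=H\cup\{j\}$. Answer the queries with $S\not\subseteq H'$, lower $j$, and answer the others. The argument then ends as in Theorem 3.

For part 2, begin by moving to $w^1=\epsilon_1e_1$ and $w^2=-\epsilon_2e_1$, with distinct $\epsilon_1,\epsilon_2>0$. If a barrier query had direction $u$, then $h^1(\alpha)=h^2(\alpha)$, and (6) would force equal weights on $S$. This contradicts part 2 of Proposition 3, since $w^1$, $w^2$ and $w^1+w^2$ are nonzero. Thus any number of queries can be answered with $u\notin A$, and the argument again ends as in Theorem 3. ∎

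Theorem 3 assumes that a subproblem reveals the data only in the direction of its multiplier. Our second model allows much more information, and hides the objective instead of the sets. The sets are known, and a *region query* $(S,\mu)$ returns $f$ and all its derivatives at every point of $P(S,\mu)$. This covers any subproblem confined to that region, including those with proximal terms or extra constraints.

**Theorem 4.** *Let $2\le p\le n+1$, and let $K^1,\dots,K^p$ be the singletons formed by the vertices of a simplex in $\mathbb R^n$. Consider deterministic procedures that solve (1) exactly for every convex $C^\infty$ function $f$ satisfying (2) with $M=1$. Their optimal worst-case number of region queries is exactly $p(p+1)/2$.*

*Proof.* The upper bound is Theorem 1. For the lower bound, identify the points of $P$ with their barycentric coordinates $\lambda$.

We maintain a convex $C^\infty$ function $f\ge0$, initially zero, that is positive on every region already answered. Its zero set $Z$ in $P$ will be nonempty, and so is the optimal set. By Proposition 6 in the appendix, we may intersect $Z$ with any closed halfspace without changing earlier answers. The change in $f$ can be arbitrarily small in $C^2(P)$. We do this finitely often, so we can keep (2) with $M=1$. Before answering a query, we must make $Z$ disjoint from its region.

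Stage $s$, for $1\le s\le p-1$, handles $p-s+1$ queries. It starts with

$$Z=\Sigma\equiv\{\lambda\in P:\lambda_i=a_i\ (i\in H)\},\qquad|H|=s-1,\qquad\sigma\equiv1-\sum_{i\in H}a_i>0,$$

where the $a_i$ are positive.

Consider one of the first $p-s$ queries $(S,\mu)$. If $S\subseteq H$, its region misses $\Sigma$ because $\sigma>0$. Otherwise choose $m\in S\setminus H$ and impose $\lambda_m\le\mu/2$ on $Z$.

Some $j\notin H$ is never chosen during these queries. Hence $Z$ contains

$$\Sigma_\epsilon\equiv\{\lambda\in\Sigma:\lambda_j=\sigma-\epsilon\}$$

for all small $\epsilon>0$. On $\Sigma_\epsilon$, the weights outside $H\cup\{j\}$ sum to $\epsilon$. On the region of the last query $(S,\mu)$ of the stage, this sum is either zero or at least $\mu$. We therefore reduce $Z$ to $\Sigma_\epsilon$ for a small $\epsilon<\min\{\mu,\sigma\}$, answer the query, and begin the next stage. At the end of stage $p-1$, we instead keep the union of the sets $\Sigma_{\epsilon'}$ with $\epsilon/2\le\epsilon'\le\epsilon$.

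Thus $Z$ contains at least two points after each of the first $T_{p-1}=p(p+1)/2-1$ queries. If the procedure stops by then, one more halfspace excludes its output and leaves $Z$ nonempty. ∎

Finally, the curvature bound in (2) cannot be dropped in this model. For nonsmooth $f$, let a region query return the values and subdifferentials of $f$ on the region, and all derivatives that exist there.

**Proposition 4.** *Let $K^1=\{0\}$ and $K^2=\{1\}$. No deterministic procedure solves (1) exactly, for all convex $f$ that are $2$-Lipschitz on $[0,1]$, with a uniformly bounded number of region queries.*

*Proof.* For $0<\epsilon<1$, let $q_\epsilon(x)=x^2$ for $x\ge\epsilon$ and $q_\epsilon(x)=2\epsilon x-\epsilon^2$ otherwise. The convex function $f_\epsilon(x)=\max\{-x,q_\epsilon(x)\}$ equals $-x$ near $0$ and $x^2$ for $x>\epsilon$. Its unique minimizer is $\epsilon^2/(1+2\epsilon)$.

Answer queries according to $-x$ at the origin and $x^2$ elsewhere. Any finite list of such answers agrees with $f_\epsilon$ for all sufficiently small $\epsilon$, and these functions have different minimizers. ∎

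## 5. Applications and conclusions

In mixed 0-1 convex programming with a compact relaxation, the disjunction on one binary variable has at most two nonempty terms. Given $M$, the Euclidean deepest cut for a point outside their hull is therefore obtained exactly from at most three restricted programs and two pricings. For general two-term disjunctions with $n\ge2$, Theorem 3 shows that two programs do not suffice in our model, however much pricing is done. For larger disjunctions, the exact count is $p(p+1)/2$ while $p\le n$, and it grows by $n-1$ with each further set.

These results count exact solutions of subproblems, not arithmetic operations. Accuracy $\epsilon$ already follows from a single program with $\mu\le\epsilon/(pM)$, and the values $\mu_s$ needed for exactness can be very small. The lower bounds apply to deterministic procedures with the stated access to the data. They do not restrict methods that exploit an explicit conic description of the sets.

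We leave open the complexity of randomized procedures and the case of unbounded sets. For a general smooth objective and $p>n+1$, we also do not know whether the bound $T_n+1$ of Theorem 2 is exact. For $n\ge2$, the lower bound inherited from the deepest cut problem is $T_{n-1}+1$.

## Appendix. Support functions and smooth cuts

The first fact is standard; see [14, Sects. 1.7 and 2.5].

**Proposition 5.** *Let $n\ge2$, and let $q:\mathbb R^n\to\mathbb R$ be positively homogeneous and $C^\infty$ away from the origin, with $|\,q-\|\cdot\|\,|_2\le1/(2n)$. Then $q$ is the support function of a compact convex set lying between the balls of radii $1/2$ and $3/2$ about the origin. The unique maximizer of $\alpha\neq0$ over this set is $\nabla q(\alpha)$.*

*Proof.* Let $\|\alpha\|=1$. Homogeneity gives $\nabla^2q(\alpha)\alpha=0$. The Hessian of the norm is the identity on $\alpha^\perp$, and it differs from $\nabla^2q(\alpha)$ by at most $1/2$ in operator norm. Hence $\nabla^2q(\alpha)$ is positive semidefinite, and positive definite on $\alpha^\perp$.

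It follows that $q$ is convex on every line missing the origin and, by continuity, on all lines. A finite sublinear function is the support function of a compact convex set, and its subdifferential at $\alpha$ is the set of maximizers of $\alpha$. The two inclusions follow from $1/2\le q\le3/2$ on the sphere. ∎

By [14, Sect. 2.5], these sets have $C^\infty$ boundaries of positive curvature. The difficulty in Theorem 3 therefore does not come from any irregularity of the individual sets.

The second fact uses the familiar smoothing of a maximum of two functions.

**Proposition 6.** *Let $f\ge0$ be convex and $C^\infty$ on $\mathbb R^n$, let $C$ be a compact set on which $f>0$, and let $\ell$ be affine. There is a convex $C^\infty$ function $\tilde f\ge f$ that equals $f$ near $C$ and has zero set $\{f=0\}\cap\{\ell\le0\}$. It can be chosen arbitrarily close to $f$ in $C^2(P)$.*

*Proof.* Take a convex $C^\infty$ function $\psi$ with $0\le\psi'\le1$ that vanishes on $(-\infty,0]$ and is positive elsewhere. Choose $\delta>0$ with $\delta\ell<f$ on $C$, and put

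$$\tilde f=f+\theta\,\psi(\delta\ell-f),\qquad0<\theta\le1.$$

The map $(a,b)\mapsto a+\theta\psi(b-a)$ is convex and nondecreasing in $a$, so $\tilde f$ is convex. The added term is nonnegative and vanishes near $C$. Where $f=0$, it vanishes exactly when $\ell\le0$. Finally, $\tilde f\to f$ in $C^2(P)$ as $\theta\to0$. ∎
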